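# Adaptive estimation of the conditional tail copula: the price of unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating a conditional tail copula requires a bandwidth and a threshold. We determine, up to logarithmic factors, which pointwise rates can be attained when both are chosen from the data. The models form a nested scale of Hölder conditions of order at most one in the covariate. They are indexed by an effective dimension $A$ and a second-order parameter $-1/b$, with $A$ and $b$ bounded. Each model has minimax rate $n^{-1/(2+A+b)}$, whether or not the conditional margins are known. With known margins, one estimator attains all these rates. With unknown margins, this can fail by a power of $n$: rates $n^{-1/D}$ are simultaneously attainable if and only if $D\ge 2+A+b$ for each model and $\max(D,D')\ge b+(1+A+A')/2$ for each ordered pair of models. An explicit selection rule attains every such family of rates. If the margins are only assumed continuous, no estimator is consistent at every distribution, even when the conditional copula does not depend on the covariate.

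**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62C20.

**Keywords:** Tail copula, Covariate, Threshold selection, Adaptive estimation, Minimax rate.

## 1 Introduction

The risk that several losses, river flows or clinical measurements are large together often changes with a covariate. Let $(X,Y)$ take values in $[0,1]^p\times\mathbb R^d$, $d\ge2$, and suppose that $Y$ has continuous margins given $X=x$. For a nonempty $I\subset\{1,\dots,d\}$, write $\bar F_I(z|x)=\mathbb P(Y_i\ge z_i,\ i\in I\,|\,X=x)$, and let $S_I(\cdot|x)$ be the associated survival copula. The conditional tail copula is
$$\Lambda_I(u|x)=\lim_{\alpha\to0^+}\alpha^{-1}S_I(\alpha u|x).$$
The index is omitted when $I=\{1,\dots,d\}$. Our target is $\lambda=\Lambda(y|x_0)$ at a fixed $x_0$ and a fixed $y$. By homogeneity we may take $y\in(0,1]^d$.

Gardes and Girard [11] introduced kernel estimators of $\lambda$, for known and for unknown margins. Related estimators of the conditional stable tail dependence function, including bias-corrected ones, are studied in [9, 10]. These limit theorems concern deterministic bandwidths and thresholds, whose admissible values depend on the unknown smoothness and on the unknown second-order behaviour. In practice, [11, Section 4.2] selects both by making the estimate as homogeneous as possible. We know of no guarantee for this rule, or for any other joint choice in this problem.

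Each choice is well understood separately. Lepski's method [14] selects a bandwidth at a logarithmic cost. Without covariates, the optimal rate for tail dependence is given in [6], and a threshold for the tail index can be selected at an iterated logarithmic cost [3, 7, 13]. Estimating the margins is also known to be harmless in several settings, both for conditional copulas [16, 19] and for heteroscedastic extremes with a common scedasis function [8]. One would therefore expect the joint choice to cost only logarithms.

We show that this is true for known margins and false in general for unknown margins, and we find the exact boundary. The difficulty is an ambiguity. Suppose that the estimate changes as the threshold is raised. The change may be a real second-order effect, in which case the higher threshold is right. It may also come from oscillations of the margins, which become too fine to resolve as exceedances get scarce. In that case the lower threshold is right.

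The main result, Theorem 2, characterizes all attainable families of rates. Its positive half rests on a new inequality (Lemma 4). For an arbitrary tail copula, differentiable or not, this inequality bounds the bias due to pooling different margins by quantities that can be estimated from pairs of observations.

Polynomial costs of adaptation are known for linear functionals in Gaussian models [2]. Here the cost is created entirely by the margins, which cost nothing in any single model. Our selection rule follows the pairwise comparison principle of [12, 14]. Our lower bound hides random oscillations below the resolution of the design, as is done for quadratic and variance functionals in [15, 17, 18].

Section 2 defines the selection rule and Section 3 states the results. Examples are given in Section 4 and limitations in Section 5. The proofs occupy Section 6 and the Appendix.

## 2 Estimation and selection of the hyper-parameters

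Let $(X_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(X,Y)$, split into three parts of size $\lfloor n/3\rfloor$. For a box $C\subset[0,1]^p$, consider the $n_C$ observations of the first part with $X_j\in C$. Let $\hat F_{C,i}$ be the empirical survival function of their $i$th responses, and set
$$\hat\Lambda_I(z;C,\alpha)=\frac1{\alpha n_C}\#\{j:\ X_j\in C,\ \hat F_{C,i}(Y_{i,j})\le\alpha z_i\text{ for all }i\in I\}.\tag{1}$$
Up to the rounding of ranks, this is the unknown-margins estimator of [11], with a uniform kernel on $C$ and a single bandwidth. Empty averages are set to zero.

**Candidates.** Fix $M\ge1$. Let $\Theta$ be a set of pairs $\theta=(a,b)$ with $a\in(\{0\}\cup[1,M])^p$ and $b\in(0,M]$. *We assume throughout that the vectors $a$ occurring in $\Theta$ are totally ordered coordinatewise.* Write $|a|=\sum_k a_k$; this is the effective dimension $A$ of the abstract.

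Let $D:\Theta\to[2,\infty)$ be a bounded function, which specifies the desired rates $n^{-1/D(\theta)}$. Put $\ell=\log n$ and $K=(M+1)p+3$, and define:

- $\varepsilon_\theta$, the smallest power of two that is at least $\ell^Kn^{-1/D(\theta)}$;
- $\alpha(b,\varepsilon)$, the largest power of two that is at most $\varepsilon^b/\ell$;
- $\mathcal G(a,r)$, the partition of $[0,1]^p$ into boxes whose $k$th side is the largest power of two that is at most $r^{a_k}\ell^{-2M}$;
- $B(a,r)$, the box of $\mathcal G(a,r)$ containing $x_0$.

**An estimator for each pair.** Given $\theta=(a,b)$ and $\theta'=(a',b')$, put
$$\varepsilon=\max(\varepsilon_\theta,\varepsilon_{\theta'}),\quad B=B(a,\varepsilon),\quad B'=B(a',\varepsilon),\quad\alpha=\alpha(b,\varepsilon),\quad\alpha'=\alpha(b',\varepsilon).$$
The estimator $\hat\lambda_{\theta\theta'}$ is symmetric in its indices. If $a\ge a'$ and $b\ge b'$, it is $\hat\Lambda(y;B,\alpha)$.

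If neither parameter dominates the other, we call the pair *crossing* and label it so that $a\le a'$ and $b>b'$. Then $B'\subset B$ and $\alpha\le\alpha'$. We must choose between a wide window with a high threshold and a narrow window with a low threshold.

Set $V_i=\hat F_{B,i}(Y_i)/(\alpha y_i)$. For $i<k$, a power of two $r\in[\varepsilon,1/2]$ and $t\in[1,2]$, consider the three strips
$$A^0_t=\{V_i<t,\ t-r\le V_k<t+r\},\quad A^+_t=\{t\le V_k<t+r\},\quad A_t^-=\{t-r\le V_k<t\}.$$
Let $\Pi_r$ be the partition of $B$ induced by $\mathcal G(a',r)$, and let $N$ be its number of cells. Fix one type of strip. For $C\in\Pi_r$ and $l=2,3$, let $\alpha\hat f^{(l)}_C(t)$ be the frequency of $A_t$ among the observations of part $l$ with covariate in $C$. Let $\bar f^{(l)}=N^{-1}\sum_C\hat f^{(l)}_C$ and
$$\hat Q=\frac1N\sum_{C\in\Pi_r}\int_1^2\big(\hat f^{(2)}_C-\bar f^{(2)}\big)\big(\hat f^{(3)}_C-\bar f^{(3)}\big)\,dt.$$
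With $\delta=\varepsilon\ell$, three checks are performed.

**T.1** $|\hat\Lambda_I(z;C,\alpha')-\hat\Lambda_I(z;B',\alpha')|\le\delta$ for all $|I|\ge2$, all $z\in[0,4]^I$ and all $C\in\mathcal G(a',\varepsilon)$ contained in $B$.

**T.2** $|\hat\Lambda(ty;B,\alpha)-t\hat\Lambda(y;B,\alpha)|\le\delta$ for all $t\in[1,2]$.

**T.3** $\hat Q\le\delta^2$ for all $i<k$, all $r$ and the three types of strip.

We set $\hat\lambda_{\theta\theta'}=\hat\Lambda(y;B,\alpha)$ if all checks succeed, and $\hat\lambda_{\theta\theta'}=\hat\Lambda(y;B',\alpha')$ otherwise. Check T.2 is a version of the homogeneity criterion of [11]. Check T.3 looks for hidden oscillations of the margins. It remains informative when most cells contain no exceedance.

**Selection.** Call $\theta$ admissible if
$$|\hat\lambda_{\theta\theta}-\hat\lambda_{\theta\theta'}|\le\ell^3\varepsilon_{\theta'}\quad\text{for all }\theta'\text{ with }\varepsilon_{\theta'}\ge\varepsilon_\theta.$$
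Let $\hat\theta$ minimize $\varepsilon_\theta$ among admissible parameters (it is arbitrary if there are none), and put $\hat\lambda=\hat\lambda_{\hat\theta\hat\theta}$. Thus $\hat\lambda$ is the estimator (1) with a data-driven window and threshold. Since all tuning quantities are powers of two, only finitely many comparisons are involved.

## 3 Main results

Let $\|\cdot\|$ be the maximum norm, and let $\|x\|_a=\max\{|x_k|^{1/a_k}:a_k>0\}$, with $\|x\|_0=0$. Fix $L\ge4d/\min_iy_i$. The class $\mathcal P_\theta$ consists of the distributions satisfying the following conditions for all $x,x'$ and $I$.

**H.1** The density of $X$ lies between $1/L$ and $L$.

**H.2** $\Lambda_I(\cdot|x)$ exists, and $|S_I(u|x)-\Lambda_I(u|x)|\le L\|u\|^{1+1/b}$ whenever $\|u\|\le1/L$.

**H.3** If $\max_{i\in I}\bar F_i(z_i|x)\le\alpha\le1$ and $\omega:=L\|x-x'\|_a\log(e/\alpha)\le1$, then $|\bar F_I(z|x')-\bar F_I(z|x)|\le\alpha\omega$.

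Condition H.2 is a second-order bound with parameter $-1/b$. Condition H.3 is a Hölder bound on the oscillations of the survival functions, of the kind used in [11]. Coordinate $k$ has exponent $1/a_k$, and it is irrelevant if $a_k=0$. A common exponent $\beta\le1$ gives $|a|=p/\beta$. The logarithm accommodates Pareto margins whose tail index varies with $x$. No differentiability is assumed, and no domain of attraction is imposed on the margins. The classes increase with $a$ and with $b$.

A bounded function $D:\Theta\to(0,\infty)$ is called *attainable* if, for some estimators $\lambda_n$ and some $K'$,
$$\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P_\theta}P\big(|\lambda_n-\lambda|>(\log n)^{K'}n^{-1/D(\theta)}\big)\to0.\tag{2}$$
We begin with the benchmark in which the functions $\bar F_i(\cdot|\cdot)$ are available to the statistician.

**Theorem 1.** *With known margins, $D$ is attainable if and only if*
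$$D(\theta)\ge2+|a|+b\quad\text{for all }\theta\in\Theta.\tag{3}$$

We call $n^{-1/(2+|a|+b)}$ the oracle rate. Our main result describes what remains when the margins are unknown.

**Theorem 2.** *With unknown margins, $D$ is attainable if and only if (3) holds and*
$$\max\{D(\theta),D(\theta')\}\ \ge\ b+\frac{1+|a|+|a'|}2\quad\text{for all }\theta,\theta'\in\Theta.\tag{4}$$
*In that case the estimator $\hat\lambda$ of Section 2, which does not use $L$, satisfies (2) with $K'=K+4$.*

For $\theta=\theta'$, condition (4) follows from (3). The margins therefore cost at most logarithms in any single class. Comparing the right-hand side of (4) with $2+|a|+b$ and with $2+|a'|+b'$ gives the following.

**Corollary 1.** *With unknown margins, the oracle rates are simultaneously attainable if and only if $\Theta$ contains no pair such that*
$$|a'|-|a|>3\qquad\text{and}\qquad b-b'>\frac{3+|a'|-|a|}2.$$
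*In particular, they are attainable if either $|a|$ or $b$ stays in an interval of length three.*

Either hyper-parameter can thus be selected at logarithmic cost when the regularity governing the other is known. Only the joint choice can fail.

The number three comes from counting pairs. Accuracy $\varepsilon$ requires $m\approx\varepsilon^{-2}$ exceedances in the wide window. The margins may oscillate independently in $\varepsilon^{-(|a'|-|a|)}$ cells of that window, and in $\varepsilon^{-1}$ slices of the tail. The oscillations go unnoticed unless two exceedances share a cell and a slice. The expected number of such pairs is of order $m^2\varepsilon^{1+|a'|-|a|}=\varepsilon^{|a'|-|a|-3}$.

Without quantitative assumptions, the same ambiguity rules out consistency. Let $\mathcal Q$ be the set of distributions for which $X$ is uniform, the margins $\bar F_i(z|x)$ are jointly continuous in $(z,x)$, and each $S_I(\cdot|x)$ is free of $x$ and equal to $\Lambda_I$ near the origin.

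**Theorem 3.** *For every $p\ge1$, no sequence of estimators of $\lambda$ is consistent at every $P\in\mathcal Q$ when the margins are unknown.*

With known margins this problem is easy. The frequency of $\{\bar F_i(Y_i|X)\le\alpha y_i\ \forall i\}$ in the whole sample, divided by $\alpha$, has error $O_{\mathbb P}((n\alpha)^{-1/2})$ for any $\alpha\to0$ with $n\alpha\to\infty$.

## 4 Illustration on two examples

**Lipschitz covariates that may be irrelevant.** Let $a\in\{0,(1,\dots,1)\}$ and $b\in(0,M]$. If $p\le3$, then $\hat\lambda$ attains all oracle rates, whatever $M$.

If $p\ge4$ and $M\ge p+1$, consider $\theta=(0,p+1)$ and $\theta'=((1,\dots,1),1)$. Each class has minimax rate $n^{-1/(p+3)}$. So does their union if the margins are known. With unknown margins, the minimax rate over the union is $n^{-2/(3p+3)}$, up to logarithms. For this pair, Theorem 2 also shows that the oracle rate can be kept on either class, provided that the other bears the loss.

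**A single covariate.** If the Hölder exponent is only known to lie in $[\beta_0,1]$, then $a\in[1,1/\beta_0]$. The oracle rates are attainable over every bounded range of $b$ if and only if $\beta_0\ge1/4$.

## 5 Conclusion

For the classes defined by H.1–H.3, conditions (3) and (4) describe exactly, up to logarithms, what a data-driven bandwidth and threshold can achieve. The results concern convergence in probability at a fixed $(x_0,y)$, and the logarithmic factors are not optimized. We have not treated Hölder exponents above one, non-nested smoothness vectors, or margins whose finite endpoint moves with $x$. The lower bound uses a non-differentiable tail copula, so the boundary may change under a uniform bound on its curvature.

## 6 Proofs

Throughout, $n$ is large. In the upper bounds, the constants in $O(\cdot)$ and $\lesssim$ depend only on $d,p,y,L,M$ and $\sup D$.

### 6.1 Preliminary results

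We use the spectral representation [1, Chapter 8]. If all the limits $\Lambda_I(\cdot|x)$ exist, there is a random vector $W\ge0$ with $\mathbb EW_i=1$ such that
$$\Lambda_I(u|x)=\mathbb E\min_{i\in I}u_iW_i\quad\text{for all }I.\tag{5}$$
Hence $\Lambda_I$ is concave and homogeneous. Like any copula, it is nondecreasing and 1-Lipschitz in each argument.

Let $P\in\mathcal P_{(a,b)}$, and let $\alpha$ be any of the levels of Section 2, so that $\log(e/\alpha)\lesssim\ell$. If $x,x'$ share a box of $\mathcal G(a,r)$, then $\|x-x'\|_a\le r\ell^{-2}$, and H.3 gives
$$\bar F_I(z|x')=\bar F_I(z|x)+O(\alpha r/\ell)\quad\text{whenever }\max_{i\in I}\bar F_i(z_i|x)\le4\alpha.\tag{6}$$
If they share a box of any other grid of Section 2, then (6) holds with $r=1$. Moreover, H.2 gives
$$\alpha^{-1}S_I(\alpha z|x)=\Lambda_I(z|x)+O(\varepsilon)\quad\text{for }z\in[0,4]^I,\ \alpha\le\alpha(b,\varepsilon).\tag{7}$$

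If $\varepsilon_\theta\le\varepsilon\le1$ and $s\le D(\theta)$, then $n\varepsilon^s\ge\ell^{2K}$. By the choice of $K$, it follows that
$$n\,\alpha(b,\varepsilon)\operatorname{vol}B(a,\varepsilon)\gtrsim\ell^{2p+5}\varepsilon^{|a|+b-s}\quad\text{for }s\le D(\theta).\tag{8}$$
For a pair $\theta,\theta'$ with $\varepsilon=\max(\varepsilon_\theta,\varepsilon_{\theta'})$, this holds for all $s\le\max\{D(\theta),D(\theta')\}$.

The first lemma is a standard deviation bound. Denote by $S_{C,I}$ the survival copula of $(Y_i)_{i\in I}$ given $X\in C$.

**Lemma 1.** *Suppose H.1 holds, $1/n\le\varepsilon\le1/4$, $\alpha\le1/5$ and $n\alpha\operatorname{vol}(C)\varepsilon^2\ge\ell^2$. With probability at least $1-e^{-c\ell^2}$ for some $c>0$, uniformly in $z\in[0,4]^I$ and $s\in[0,4]$,*
$$\hat\Lambda_I(z;C,\alpha)=\alpha^{-1}S_{C,I}(\alpha z)+O(\varepsilon),\qquad\mathbb P\big(\hat F_{C,i}(Y_i)<\alpha s\,\big|\,X\in C\big)=\alpha(s+O(\varepsilon)),$$
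*where $(X,Y)$ is a new observation and $\hat F_{C,i}$ is held fixed.*

**Proof.** With the stated probability, $n_C\gtrsim n\operatorname{vol}(C)$. Let $U_i$ be $Y_i$ transformed by its survival function given $X\in C$. Let $\hat S_I$ be the empirical distribution function of the $n_C$ transformed observations.

Apply Bernstein's inequality on a grid of mesh $\varepsilon$ in $[0,5]^I$, and interpolate by monotonicity. This gives $\hat S_I(\alpha z)=S_{C,I}(\alpha z)+O(\alpha\varepsilon)$ uniformly, with the stated probability. Almost surely $\hat F_{C,i}(Y_i)=\hat S_i(U_i)$. The events $\{\hat F_{C,i}(Y_i)<\alpha s\}$ and $\{\hat F_{C,i}(Y_i)\le\alpha s\}$ therefore lie between two events of the form $\{U_i\le\alpha(s\pm O(\varepsilon))\}$. Both claims follow from the Lipschitz property of copulas. ∎

Under (3), inequality (8) shows that Lemma 1 applies to every estimator (1) used in Section 2. There are polynomially many of them. We work from now on in the event where all its conclusions hold.

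**Lemma 2.** *Let $P\in\mathcal P_{(a,b)}$, and let $\alpha$ be any of the levels of Section 2. If $x$, $x'$ and $C$ lie in one box of $\mathcal G(a,\varepsilon)$, then $S_{C,I}(\alpha z)$ and $S_I(\alpha z|x')$ both equal $S_I(\alpha z|x)+O(\alpha\varepsilon)$, uniformly in $z\in[0,4]^I$.*

**Proof.** Choose $q$ with $\bar F_i(q_i|x)=\alpha z_i$. By (6), conditioning on $X\in C$ or on $X=x'$ changes the joint and marginal survival probabilities at $q$ by $O(\alpha\varepsilon)$. Conclude by the Lipschitz property. ∎

For a crossing pair, hold the first part of the sample fixed and define
$$T_i(s|x)=\frac{\mathbb P(V_i<s\,|\,X=x)}{\alpha y_i},\qquad f_C(t)=\frac{\mathbb P(A_t\,|\,X\in C)}\alpha,\qquad Q=\frac1N\sum_{C\in\Pi_r}\int_1^2(f_C-\bar f)^2dt,$$
where $\bar f=N^{-1}\sum_Cf_C$. Write $\mathbb E_B$ for expectation given $X\in B$, and $\pi_C=\mathbb P(X\in C\,|\,X\in B)$. By H.1, $L^{-2}\le N\pi_C\le L^2$.

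The next lemma is the only place in the upper bound where (4) is needed.

**Lemma 3.** *Suppose (3) and (4) hold, and $P$ belongs to one of the classes. With probability tending to one, uniformly in $P$, the following hold for all crossing pairs.*

*(i) $\mathbb E_BT_i(s|X)=s+O(\varepsilon)$ and $T_i(s|x)=s+O(1/\ell)$, for $s\in[0,3]$ and $x\in B$.*

*(ii) $|\hat Q-Q|\le(Q+\varepsilon^2)/2$ for every statistic in T.3.*

**Proof.** (i) The first claim is contained in Lemma 1. It implies that some $x_1\in B$ has $T_i(3|x_1)\le4$. Each event $\{V_i<s\}$ has the form $\{Y_i>z\}$. So (6), applied at $x_1$ with $r=1$, shows that $T_i(s|\cdot)$ oscillates by $O(1/\ell)$ on $B$. The second claim follows because $\varepsilon\lesssim1/\ell$.

(ii) Put $m=n\alpha\operatorname{vol}(B)$ and $\nu=|a'|-|a|$. By (3), (4) and (8),
$$m\gtrsim\ell^{2p+5}\max\big(\varepsilon^{-2},\varepsilon^{-(1+\nu)/2}\big).$$
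Since $r\ge\varepsilon$, we have $N\le\prod_k\max(1,2\varepsilon^{a_k}r^{-a_k'})\le2^pr^{-\nu}$. Therefore
$$r^3N/m^2\lesssim\max(1,\varepsilon^{3-\nu})/m^2\lesssim\varepsilon^4\ell^{-2(2p+5)}.\tag{9}$$

Every cell of $\Pi_r$ is at least as large as $B'$. Hence, outside an event of probability $e^{-c\ell^2}$, parts 2 and 3 each have at least $c\,m/(N\alpha)$ observations in every cell. Condition on the cells of all the covariates.

Equip $L^2([1,2])^N$ with the inner product $N^{-1}\sum_C\int g_Cg'_C$, and let $\mathsf P$ be the orthogonal projection that subtracts the average over cells. The errors $\Xi_l=\hat f^{(l)}-f$, $l=2,3$, are independent and centred, and
$$\hat Q-Q=\langle\mathsf Pf,\Xi_2\rangle+\langle\mathsf Pf,\Xi_3\rangle+\langle\mathsf P\Xi_2,\Xi_3\rangle.$$
The three terms are uncorrelated. If $\sigma$ is the larger of the Hilbert–Schmidt norms of the two covariance operators, then $\mathbb E(\hat Q-Q)^2\le2\sigma Q+\sigma^2$.

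The strips $A_t$ and $A_{t'}$ are disjoint when $|t-t'|>2r$. The covariance kernel $\gamma_C$ of $\hat f_C^{(l)}$ thus satisfies
$$|\gamma_C(t,t')|\lesssim\frac Nm\big(f_C(t)\mathbb I\{|t-t'|\le2r\}+f_C(t)f_C(t')\big).$$
By (i), $f_C\lesssim1$ and $\int f_C\lesssim r$, so that $\int f_C^2\lesssim r$. Also by (i), $\bar f\le L^2\sum_C\pi_Cf_C\lesssim r$. Different cells are independent, and hence
$$\sigma^2=\max_l\frac1{N^2}\sum_C\iint\gamma_C^2\lesssim\frac r{m^2}\sum_C\int f_C^2\lesssim\frac{rN}{m^2}(Q+r^2).$$
With (9) and $r\ge\varepsilon$, this gives $\sigma\lesssim\ell^{-(2p+5)}(Q+\varepsilon^2)$.

By Chebyshev's inequality, the bound in (ii) fails for a given statistic with probability $O(\ell^{-(2p+5)})$. Apart from $i$, $k$ and the type of strip, this event is determined by the sides of $B$, the sides of the cells, $\alpha$, $r$ and $\varepsilon$. Each of these $2p+3$ numbers takes $O(\ell)$ values. A union bound finishes the proof. ∎

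The last lemma bounds a Jensen gap by the variation of strip probabilities between cells. Its proof is in the Appendix.

**Lemma 4.** *Let $\kappa=2^{-10}$, $t\in[1,2]$ and $\varepsilon\in(0,1/2]$. Let $\varphi:(0,\infty)^2\to\mathbb R$ be concave, homogeneous of degree one, and nondecreasing and 1-Lipschitz in each argument. For each power of two $r\in[\varepsilon,1/2]$, let $\Pi_r$ be a finite partition of the range of a random element $X$ into cells of positive probability. Suppose that, for $i=1,2$ and $s\in[1/2,5/2]$,*
$$|T_i(s|x)-s|\le\kappa\ \text{ for all }x,\qquad|T_i(s|x)-T_i(s|x')|\le\kappa r\ \text{ for }x,x'\text{ in one cell of }\Pi_r.$$
*Put $Z_i=T_i(t|X)$ and $Z^\pm=T_2(t\pm r|X)$. For arbitrary real numbers $j_r$, let*
$$\eta_r(C)=\big|\mathbb E(\varphi(Z_1,Z^+)-\varphi(Z_1,Z^-)\,|\,C)-j_r\big|+\sum_\pm\big|\mathbb E(Z^\pm-Z_2\,|\,C)\mp r\big|.$$
*Then, with an absolute constant,*
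$$t\varphi(1,1)-\mathbb E\varphi(Z_1,Z_2)\lesssim\varepsilon+\sum_{i=1}^2|\mathbb EZ_i-t|+\sum_r\sum_{C\in\Pi_r}\mathbb P(C)\,\eta_r(C).$$

### 6.2 Proof of the upper bounds

**Sufficiency in Theorem 2.** We show that, on the events of Lemmas 1 and 3,
$$|\hat\lambda_{\theta\theta'}-\lambda|\lesssim\ell^2\max(\varepsilon_\theta,\varepsilon_{\theta'})\quad\text{whenever }P\in\mathcal P_\theta\cup\mathcal P_{\theta'}.\tag{10}$$
This is enough. Indeed, if $P\in\mathcal P_{\theta^*}$, then (10) makes $\theta^*$ admissible, so $\varepsilon_{\hat\theta}\le\varepsilon_{\theta^*}$. The admissibility of $\hat\theta$ and (10) then give
$$|\hat\lambda-\lambda|\le|\hat\lambda_{\hat\theta\hat\theta}-\hat\lambda_{\hat\theta\theta^*}|+|\hat\lambda_{\hat\theta\theta^*}-\lambda|\le2\ell^3\varepsilon_{\theta^*}.$$

If $a\ge a'$ and $b\ge b'$, then $\mathcal P_{\theta'}\subset\mathcal P_\theta$, and (10) follows from Lemmas 1 and 2 and (7). Consider now a crossing pair.

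*Case $P\in\mathcal P_\theta$.* By Lemmas 1 and 2, all estimates in T.1 equal $S_I(\alpha'z|x_0)/\alpha'+O(\varepsilon)$. Using also (7), we get $\hat\Lambda(ty;B,\alpha)=t\lambda+O(\varepsilon)$. Each strip is a difference of two orthants, so (6) and Lemma 3(i) give $Q\lesssim\varepsilon^2$. By Lemma 3(ii), $\hat Q\lesssim\varepsilon^2$. All checks therefore succeed, and (10) holds.

*Case $P\in\mathcal P_{\theta'}$.* Here $\hat\Lambda(y;B',\alpha')=\lambda+O(\varepsilon)$, which settles the case where a check fails. Suppose that all checks succeed. We must show that $\hat\Lambda(y;B,\alpha)$ is accurate, although the margins may oscillate on $B$ by much more than $\varepsilon$.

*Step 1: reduction to a fixed concave function.* For $x\in C\in\mathcal G(a',\varepsilon)$ with $C\subset B$, we have $\hat\Lambda_I(z;C,\alpha')=\Lambda_I(z|x)+O(\varepsilon)$. Hence T.1 gives $\Lambda_I(z|x)=\Lambda_I(z|x_0)+O(\delta)$ for all $x\in B$ and $z\in[0,4]^I$.

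Put $\varphi_I(z)=\Lambda_I((y_iz_i)_{i\in I}|x_0)$. Since $\alpha\le\alpha'$, Sklar's theorem, Lemma 3(i) and (7) yield
$$\alpha^{-1}\mathbb P(V_i<s_i,\ i\in I\,|\,X=x)=\varphi_I\big((T_i(s_i|x))_{i\in I}\big)+O(\delta)\tag{11}$$
for $x\in B$ and $s_i\le3$. Define the gaps
$$g_I(t)=t\varphi_I(1,\dots,1)-\mathbb E_B\varphi_I\big((T_i(t|X))_{i\in I}\big).$$

*Step 2: bivariate gaps.* Fix $i<k$. Apply Lemma 4 to $\varphi_{\{i,k\}}$, $T_i$ and $T_k$, conditionally on $X\in B$. Its assumptions follow from Lemma 3(i) and from (6) for the grid $\mathcal G(a',r)$.

Let $f^0_C,f_C^\pm$ correspond to the three strips. By (11) and the definition of $T_k$,
$$f^0_C(t)=\mathbb E\big(\varphi_{\{i,k\}}(Z_1,Z^+)-\varphi_{\{i,k\}}(Z_1,Z^-)\,|\,C\big)+O(\delta),\qquad f_C^\pm(t)=\pm y_k\mathbb E(Z^\pm-Z_2\,|\,C).$$
Lemma 3(i) also gives $\sum_C\pi_Cf_C^\pm(t)=y_kr+O(\varepsilon)$. Taking $j_r=\bar f^0(t)$, we obtain
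$$\sum_C\pi_C\eta_r(C)\lesssim\delta+\sum_{\star\in\{0,+,-\}}\frac1N\sum_C|f^\star_C(t)-\bar f^\star(t)|.$$
By T.3 and Lemma 3(ii), every $Q$ is $O(\delta^2)$. The Cauchy–Schwarz inequality shows that the right-hand side has integral $O(\delta)$ over $t\in[1,2]$. There are $O(\ell)$ values of $r$, so
$$\int_1^2g_{\{i,k\}}(t)\,dt\le O(\ell\delta).\tag{12}$$

*Step 3: the $d$-variate gap.* If $v_{(1)}\le\dots\le v_{(d)}$ are the ordered coordinates of $v$, then
$$\sum_{i<k}\min(v_i,v_k)-\min_iv_i=(d-2)v_{(1)}+\sum_{j\ge2}(d-j)v_{(j)}.$$
The coefficients are nonincreasing, so this function is a minimum of linear forms and is concave. By (5), both $\varphi$ and $\sum_{i<k}\varphi_{\{i,k\}}-\varphi$ are concave and Lipschitz. Jensen's inequality and Lemma 3(i) give
$$-O(\varepsilon)\le g(t)\le\sum_{i<k}g_{\{i,k\}}(t)+O(\varepsilon).$$
By (12), $|\int_1^2g|\lesssim\ell\delta$.

*Step 4: conclusion.* Use successively (11), Sklar's theorem given $X\in B$ together with Lemma 3(i), Lemma 1, and T.2:
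$$t\lambda-g(t)=\alpha^{-1}\mathbb P(V_i<t\ \forall i\,|\,X\in B)+O(\delta)=\alpha^{-1}S_B(\alpha ty)+O(\delta)=t\hat\Lambda(y;B,\alpha)+O(\delta).$$
Integrating over $t$ gives $|\hat\Lambda(y;B,\alpha)-\lambda|\lesssim\ell\delta=\ell^2\varepsilon$. This proves (10). ∎

**Sufficiency in Theorem 1.** Let $\tilde\Lambda(C,\alpha)$ be (1) at $z=y$, with $\bar F_i(Y_{i,j}|X_j)$ in place of the ranks. By Bernstein's inequality and (8), every such estimator used below equals $\alpha^{-1}\mathbb E(S(\alpha y|X)\,|\,X\in C)+O(\varepsilon)$, with probability tending to one.

If $\theta$ dominates $\theta'$, use $\tilde\Lambda(B,\alpha)$ for the pair. For a crossing pair, use
$$\tilde\Lambda(B,\alpha)+\tilde\Lambda(B',\alpha')-\tilde\Lambda(B,\alpha').$$
Under $\mathcal P_\theta$, the first term is $\lambda+O(\varepsilon)$, and the other two cancel up to $O(\varepsilon)$ by Lemma 2. Under $\mathcal P_{\theta'}$, the second term is $\lambda+O(\varepsilon)$, and the other two cancel up to $O(\varepsilon)$ by (7). Thus (10) holds without (4), and the same selection rule applies. ∎

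### 6.3 Proof of the lower bounds

Here $X$ is uniform and $c>0$ is a small constant. We use the two-hypothesis bound in the following form. Suppose two mixtures of sample laws are within total variation distance $1/2$, and their components have values $\lambda_0$ and $\lambda_1$ respectively. Then every estimator errs by at least $|\lambda_0-\lambda_1|/2$ with probability at least $1/4$ under some component.

**A reference copula.** Put $s_i=y_i/(2d)$ and $q_0=\min_is_i/2$. Put $q_i=s_i-q_0$ for $1\le i\le d$, and $q_{d+1}=1-\sum_{j\le d}q_j\ge1/2$. Let $J$ have law $(q_j)$, and let $\tau$ be an independent uniform variable. Define
$$U_i=s_i\tau\ \text{ if }J\in\{0,i\},\qquad U_i=s_i+(1-s_i)\tau\ \text{ otherwise}.$$
The margins of $U$ are uniform. Its distribution function $S^*$ satisfies
$$S_I^*(u)=q_0\min_{i\in I}u_i/s_i\quad\text{for }|I|\ge2,\ \|u\|\le2q_0.\tag{13}$$
Note that $1/L\le q_0$. If $U$ is independent of $X$, the law of $(X,-U)$ belongs to every class, and $\lambda=\lambda^*:=2dq_0$.

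We also use $w(x)=(1-\|x-x_0\|_a/\varepsilon)_+$. Its support has volume at most $2^p\varepsilon^{|a|}$, and $\varepsilon|w(x)-w(x')|\le\|x-x'\|_a$.

**Necessity of (3).** Take $\varepsilon=n^{-1/(2+|a|+b)}$ and $\alpha=\varepsilon^b/(2q_0)$. Given $X=x$, multiply the density of $(J,\tau)$ by $1+c\varepsilon w(x)\mathbb I\{\tau\le\alpha\}\mu_J$, where
$$\mu_0=1,\qquad\mu_i=-q_0/q_i\ \ (1\le i\le d),\qquad\mu_{d+1}=(d-1)q_0/q_{d+1}.$$
We have $|\mu_j|\le1$, $\sum_jq_j\mu_j=0$ and $q_0\mu_0+q_i\mu_i=0$. The conditional margins of $Y=-U$ are therefore unchanged, and H.3 holds by the Lipschitz property of $\varepsilon w$.

For $|I|\ge2$, the new tail copula is (13) multiplied by $1+c\varepsilon w(x)$. It coincides with the new copula if $\|u\|\le\varepsilon^b$. For $\varepsilon^b<\|u\|\le1/L$, the two differ by at most $c\varepsilon\|u\|\le\|u\|^{1+1/b}$. The new law thus belongs to $\mathcal P_\theta$, and $\lambda=\lambda^*(1+c\varepsilon)$.

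Its chi-square divergence from the reference law is at most $c^2\varepsilon^2\alpha2^p\varepsilon^{|a|}=O(c^2/n)$. For small $c$, the two sample laws are within total variation distance $1/2$. This proves the necessity of (3), even with known margins. ∎

**Necessity of (4).** We may assume $a\le a'$, since otherwise (4) follows from (3). Let $D_*$ be the right-hand side of (4). Take $\varepsilon=c_1n^{-1/D_*}$ with $c_1$ small, and $\alpha=\varepsilon^b$.

*A random field with constant marginal law.* Let $\vartheta=(\vartheta_j)_{j\in\mathbb Z^{p+1}}$ be independent and uniform on $[0,1]$. Put $\Phi(v)=\min\{1,(2-2\|v\|)_+\}$ and
$$\Gamma(v)=\cos\Big(2\pi\sum_j\vartheta_j\Phi(v-j)\Big),\qquad v\in\mathbb R^{p+1}.$$
Every realization of $\Gamma$ is Lipschitz, with a constant depending only on $p$. The value $\Gamma(v)$ involves only the $\vartheta_j$ with $\|v-j\|<1$. For each $v$, some $\Phi(v-j)$ equals one, so the sum is uniform modulo one. Hence $\Gamma(v)$ has the law of $\zeta=\cos(2\pi\vartheta_0)$ *for every $v$*.

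*Oscillating margins.* Let $\chi_\alpha(u)=\min\{1,(2-u/\alpha)_+\}$, and set
$$v(x,u)=\big((x_k\varepsilon^{-a'_k}\mathbb I\{a_k'>0\})_{k\le p},\ \varepsilon^{-1}\log u\big),\qquad R_x(u)=u\big\{1+c\varepsilon w(x)\chi_\alpha(u)\Gamma(v(x,u))\big\}.$$
Since $R_x'=1+O(c)$ almost everywhere, $R_x$ is an increasing bijection of $[0,1]$. Let $P_\vartheta$ be the law of $(X,Y)$, where $Y=-(R_X^{-1}(U_1),U_2,\dots,U_d)$ and $U\sim S^*$ is independent of $X$.

The conditional copula of $P_\vartheta$ is $S^*$, so H.2 holds and $\lambda=\lambda^*$. Using $\min(1,s)\le s^{1/a_k'}$, we get
$$\varepsilon|\Gamma(v(x,u))-\Gamma(v(x',u))|\lesssim\|x-x'\|_{a'}.$$
Also $\|x-x'\|_a\le\|x-x'\|_{a'}$. Hence $|R_x(u)-R_{x'}(u)|\lesssim cR_x(u)\|x-x'\|_{a'}$, which gives H.3 for small $c$. Thus $P_\vartheta\in\mathcal P_{\theta'}$ for every $\vartheta$.

*The averaged law.* Let $P_0=\mathbb E P_\vartheta$. Under $P_0$, for $u\in[0,1]^d$,
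$$\bar F(-u|x)=\mathbb E\,S^*\big(u_1\{1+c\varepsilon w(x)\chi_\alpha(u_1)\zeta\},u_2,\dots,u_d\big),\tag{14}$$
and likewise for subvectors. Since $\mathbb E\zeta=0$, the conditional margins are uniform, and (14) is the conditional copula. It depends on $x$ only through $\varepsilon w(x)$, so H.3 holds with the vector $a$.

By (13), the tail copula is given near the origin by (14) with $\chi_\alpha$ replaced by one. The two expressions differ only if $u_1>\alpha$, and then by at most $c\varepsilon u_1\le\|u\|^{1+1/b}$. Thus $P_0\in\mathcal P_\theta$, and its target is
$$\lambda=\lambda^*\,\mathbb E\min(1+c\varepsilon\zeta,1)=\lambda^*(1-c\varepsilon/\pi).$$

*Coupling.* Generate $(X_j,U_j)_{j\le n}$. A sample from the mixture $\mathbb E P_\vartheta^{\otimes n}$ is obtained by using one field for all observations. A sample from $P_0^{\otimes n}$ is obtained by using an independent field for each.

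Call $j$ active if $w(X_j)>0$ and $U_{1,j}<2\alpha$. Inactive observations do not depend on the field. For an active one, $|\log R_{X_j}^{-1}(U_{1,j})-\log U_{1,j}|\le\varepsilon$. Its response therefore involves only those variables $\vartheta_l$ whose index $l$ is within distance two of $v(X_j,U_{1,j})$.

Unless two active observations have their points $v$ within distance four, the two constructions give the same conditional law. It follows that
$$\mathrm{TV}\big(\mathbb EP_\vartheta^{\otimes n},P_0^{\otimes n}\big)\lesssim n^2\cdot\varepsilon^{|a|}\alpha\cdot\varepsilon^{|a'|}\varepsilon\alpha=n^2\varepsilon^{2D_*}=c_1^{2D_*}.$$
For small $c_1$, this distance is at most $1/2$. Every estimator then has an error of order at least $n^{-1/D_*}$, with probability at least $1/4$, somewhere in $\mathcal P_\theta\cup\mathcal P_{\theta'}$. This contradicts (2) if $\max\{D(\theta),D(\theta')\}<D_*$. ∎

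**Proof of Theorem 3.** We iterate the previous construction, in the manner of the classical slow-convergence arguments [4, 5]. Suppose that $\lambda_n$ is consistent on $\mathcal Q$. Define $Y$ as above, now with
$$R_x(u)=u\Big\{1+c\sum_{j\ge1}\big(\chi_{\alpha_j}(u)-\chi_{\beta_j}(u)\big)\Gamma_j(x_1/h_j,0,\dots,0,\log u)\Big\}.$$
Here $\alpha_1=1/4$, $\beta_j\le\alpha_j/2$, $\alpha_{j+1}=\beta_j/2$, and the $\Gamma_j$ are realizations of $\Gamma$. Layer $j$ is supported by $[\beta_j,2\alpha_j]$, so the layers do not overlap. For small $c$, $R_x$ is an increasing bijection of $[0,1]$ and is jointly continuous in $(x,u)$. The resulting law $P$ belongs to $\mathcal Q$ and has $\lambda=\lambda^*$.

Suppose that the first $j-1$ layers are fixed. Temporarily let $\Gamma_j$ be random, and drop $\chi_{\beta_j}$ and all later layers. The averaged law $P^j$ does not depend on $h_j$. Its margins are those given by the first $j-1$ layers. Its conditional copula is (14) with $\varepsilon w=1$ and $\alpha=\alpha_j$. Hence $P^j\in\mathcal Q$, with target $\lambda^*(1-c/\pi)$.

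By consistency, there is $n_j>n_{j-1}$ such that
$$E_j=\{|\lambda_{n_j}-\lambda^*|>c\lambda^*/(2\pi)\}$$
has probability at least $0.9$ under $P^j$. Choose $h_j$ so small that, with probability at least $0.9$, the first coordinates of $n_j$ covariates are more than $4h_j$ apart. By the coupling above, some realization $\Gamma_j$ gives $E_j$ probability at least $0.8$. Fix that realization.

Finally, choose $\beta_j\le\alpha_j/2$ with $4\beta_jn_j\le0.1$. Restoring $\chi_{\beta_j}$ and adding the later layers affects only observations with $U_1\le4\beta_j$. Thus $P(E_j)\ge0.7$ for every $j$, which contradicts consistency at $P$. ∎

## Appendix

**Proof of Lemma 4.** Let $v\in[0,1]^2$ be a supergradient of $\varphi$ at $(1,1)$. By homogeneity, $\psi(z)=v^\top z-\varphi(z)$ is nonnegative, convex and homogeneous, and it vanishes on the diagonal. For $|s|<1$, put
$$G(s)=\psi(t,t+s),\qquad G^*(s)=\max\{G(s),G(-s)\}.$$
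Both functions are convex, nonnegative and 1-Lipschitz, and they vanish at zero.

Suppose $|z-t|\le\kappa$ and $|s|\le3/4$, and put $\rho=t/z$. Then $\psi(z,z+s)=G(\rho s)/\rho$. By convexity, this lies between $G(s)$ and $G(\rho s)$. Since $|\rho-1|\le2\kappa$,
$$\psi(z,z+s)=G(s')\quad\text{for some }s'\text{ with }|s'-s|\le2\kappa|s|.\tag{15}$$
Let $\xi=\xi(X)=Z_2-Z_1$, so that $|\xi|\le2\kappa$. By (15),
$$t\varphi(1,1)-\mathbb E\varphi(Z_1,Z_2)\le\mathbb EG^*(2\xi)+\sum_{i=1}^2|\mathbb EZ_i-t|.\tag{16}$$

*Symmetrization.* Let $\xi'$ be an independent copy of $\xi$, and put $\Delta=|\xi-\xi'|$. Jensen's inequality gives $\mathbb EG^*(2\xi)\le\mathbb EG^*(2\Delta)+2|\mathbb E\xi|$. On the event $\max(|\xi|,|\xi'|)>4\Delta$, convexity gives $G^*(2\Delta)\le\{G^*(2\xi)+G^*(2\xi')\}/4$. Consequently,
$$\mathbb EG^*(2\xi)\le2\,\mathbb E\big[G^*(2\Delta)\,\mathbb I\{\max(|\xi|,|\xi'|)\le4\Delta\}\big]+4|\mathbb E\xi|.\tag{17}$$

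*Comparison of two cells.* Fix $x,x'$ with $\Delta=\xi(x')-\xi(x)>0$ and $\max(|\xi(x)|,|\xi(x')|)\le4\Delta$. Let $r$ be the power of two with $16\Delta\le r<32\Delta$. Since $\Delta\le4\kappa$, we have $r<1/8$. If $r<\varepsilon$, then $G^*(2\Delta)\le\varepsilon$.

Otherwise, let $C\ni x$ and $C'\ni x'$ be cells of $\Pi_r$, and put $\eta=\eta_r(C)+\eta_r(C')$. We claim that
$$G^*(2\Delta)\le\eta/\kappa.\tag{18}$$
This is clear if $\eta\ge\kappa r$, because $G^*(2\Delta)\le r$. Suppose then that $\eta<\kappa r$.

For $X\in C$, the oscillation assumption gives
$$|Z^\pm-Z_2\mp r|\le3\kappa r,\qquad|\xi(X)-\xi(x)|\le2\kappa r.$$
Thus $Z^\pm-Z_1$ is within $5\kappa r$ of $\xi(x)\pm r$, and its absolute value is at most $3r/2$. By (15), $\psi(Z_1,Z^\pm)$ is the value of $G$ at a point within $8\kappa r$ of $\xi(x)\pm r$. The same holds on $C'$, with $x'$ in place of $x$.

Put $H(s)=G(s+r)-G(s-r)$. The function $G$ is nonincreasing to the left of zero and nondecreasing to the right. Hence
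$$\psi(Z_1,Z^+)-\psi(Z_1,Z^-)\ \begin{cases}\le H(\xi(x)+8\kappa r)&\text{on }C,\\ \ge H(\xi(x')-8\kappa r)&\text{on }C'.\end{cases}$$
The left-hand side equals $v_2(Z^+-Z^-)-\{\varphi(Z_1,Z^+)-\varphi(Z_1,Z^-)\}$. Its conditional mean on any cell differs from $2rv_2-j_r$ by at most the value of $\eta_r$ on that cell. Therefore
$$H(\xi(x')-8\kappa r)-H(\xi(x)+8\kappa r)\le\eta.$$

Since $16\kappa r<\Delta/2$, these two arguments lie in $[-r/4,r/4]$, and the first exceeds the second by at least $\Delta/2$. On that interval, $s+r\ge2\Delta$ and $s-r\le-2\Delta$. By convexity, for almost every such $s$,
$$H'(s)=G'(s+r)-G'(s-r)\ge\frac{G(2\Delta)+G(-2\Delta)}{2\Delta}\ge\frac{G^*(2\Delta)}{2\Delta}.$$
It follows that $G^*(2\Delta)\le4\eta$, which proves (18).

*Conclusion.* Bound $\eta$ in (18) by its sum over all scales $r$, and integrate over $(x,x')$. The expectation on the right of (17) is then at most
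$$\varepsilon+\frac2\kappa\sum_r\sum_{C\in\Pi_r}\mathbb P(C)\,\eta_r(C).$$
Since $|\mathbb E\xi|\le\sum_i|\mathbb EZ_i-t|$, the lemma follows from (16) and (17). ∎
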